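# Influential News in the Long Run: Populist Cycles and Creeping Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law against misreporting governs many elections, and each election leaves a policy for the next challenger to attack. I embed the model of Vaccari (2021) in an infinite sequence of elections between two forward-looking, office-seeking parties. Incumbents are bound to their policies, the voter and a biased media outlet live for one election, and communication follows the pooling equilibrium that Vaccari selects. For smooth preferences and a smooth symmetric prior, I prove three results. First, if misreporting costs are fixed and high enough, policy cycles forever in every subgame perfect equilibrium and for every discount factor: it drifts toward the outlet in small steps and then falls back close to the voter's ideal. Second, for each discount factor, the voter's long-run loss is asymptotically one third of the largest lie the outlet can afford, and infinitely many increases in misreporting costs strictly harm her. Third, if incumbents can revise these costs up to any finite cap and challengers break ties toward the outlet, policy reaches the outlet's ideal after boundedly many changes of government and stays there.

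## 1 Introduction

Some laws against political misinformation last far longer than the governments that pass them. Britain has penalized false statements about candidates since 1895. Others change with the government: Malaysia adopted an Anti-Fake News Act shortly before its 2018 election, and the winners of that election repealed it. To evaluate either kind of law, we need to know where it takes policy over a long series of elections.

Vaccari (2021) shows that such laws affect what candidates propose. In his model, a biased outlet can misreport the candidates' quality at a cost, so candidates trade popularity against the outlet's support. The incumbent commits to a policy first and the challenger replies. In this single election, higher misreporting costs never harm the voter.

An incumbent, however, moves first because she chose her policy earlier, as a challenger facing someone else. This paper closes that loop. The winner of each election defends the same policy at the next one, and parties anticipate this. The voter and the outlet care only about the current election, and they play the pooling equilibrium selected by Vaccari. I allow general smooth preferences, any smooth symmetric prior under which the outlet is influential, and costs that are a general increasing function of the size of the lie. A law matters through the outlet's *reach* $R$, the size of the largest lie worth telling to swing an election. Stricter laws have smaller reach.

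The first result is that a sufficiently strict, fixed law produces perpetual cycles (Theorem 1). Successive governments move toward the outlet by steps of order $R$. Once the voter's loss from policy is about $R$, a challenger runs against the outlet on a populist platform, meaning one close to the voter's ideal. When such a challenger wins, the drift starts again. Each cycle spans a number of governments of order $R^{-1/2}$. This happens in every subgame perfect equilibrium, and the required strictness does not depend on the parties' patience. In Vaccari's uniform-quadratic specification, I also give an explicit cost level above which policy never settles (Proposition 2).

The second result concerns welfare (Theorem 2). For a fixed discount factor and $R\to0$, the voter's long-run loss per election is $R/3+o(R)$, whatever the prior and the outlet's preferences. Large increases in costs therefore help her. But there are infinitely many small increases that make her strictly worse off, whichever equilibria are compared. A stricter law shortens the steps of the drift proportionally more than it lowers the point of revolt, so at times one more highly distorted government fits into the cycle. The one-election monotonicity result thus fails in the long run, even in the specification for which it was proved.

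The third result concerns laws that each incumbent can rewrite, subject to a finite cap on costs (Theorem 3). An incumbent threatened by a populist relaxes the law until courting the outlet is again a best reply for the challenger. Under Vaccari's rule that candidates break ties toward the outlet, policy then never moves back, and it reaches the outlet's ideal after boundedly many changes of government. This holds for every discount factor and every cap. The outlet's ideal is also reached almost surely if ties go its way only with probability bounded away from zero. A strict law can therefore be nearly ideal when entrenched and worthless in the long run when revisable.

Section 2 reviews related work and Section 3 sets out the model. Section 4 derives the cycles, and Section 5 treats welfare and revisable laws. Section 6 discusses the limits of the results and Section 7 concludes. All proofs are in the Appendix.

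## 2 Related Literature

The stage game comes from Vaccari (2021), which builds on models of costly lying (Kartik, Ottaviani, and Squintani, 2007; Kartik, 2009). He observes that platform competition resembles rock-paper-scissors and computes the challenger's best reply. With myopic parties and his functional forms, my cycle is the iteration of that best reply. The main task here is to handle parties that foresee how their own platforms will be attacked. He also shows that an incumbent who picks both the law and her policy chooses a lax law. In my model the incumbent inherits her policy, and a fully populist one finds the strictest law optimal.

Chakraborty and Ghosh (2016) and Chakraborty, Ghosh, and Roy (2020) show that cheap talk endorsements can pull platforms toward a biased expert in a single election. Vaccari (2023) and Sanesi and Vaccari (2026) study competing senders with misreporting costs, taking the alternatives as given. In Besley and Prat (2006), governments capture the media. Here "capture" refers to the media's hold on policy.

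Binding the incumbent to her policy is an idea from Kramer (1977), whose myopic challengers reach the median in one dimension. Forand (2014) introduces forward-looking, policy-motivated parties and obtains convergence to alternations around the median. See also Nunnari and Zápal (2017) and, for costly policy changes, Gersbach, Jackson, Muller, and Tejada (2023). My parties are identical and have no policy preferences. Levy, Razin, and Young (2022) explain recurrent populism through misspecified beliefs, whereas my voter is a correctly specified Bayesian.

The shape of the cycle recalls the Edgeworth price cycles of Maskin and Tirole (1988). Those coexist with equilibria in which prices settle. Under a strict law, the cycles below occur in every equilibrium of the game between the parties.

## 3 The Model

Two parties contest elections at dates $t=0,1,\dots$. The party in office, the incumbent, is bound to a policy $x_t\in[0,1]$, with $x_0$ given. The other party, the challenger, proposes any $y_t\in[0,1]$. A media outlet then observes a state $\theta_t$ and publishes a report $r_t\in\mathbb R$. A voter sees the policies and the report and elects one party. The winner's policy is implemented and becomes $x_{t+1}$. There is a new voter and a new outlet at each date.

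**The State.** The state is the incumbent's quality relative to the challenger's in the current election. States are independent across dates. Their distribution $F$ has an even, positive, twice continuously differentiable density $f$ on $[-\phi,\phi]$.

**Payoffs.** The voter's ideal policy is $0$ and the outlet's is $1$. Their policy losses $L$ and $M$ are twice continuously differentiable, with

$$L(0)=L'(0)=0,\qquad L''(0)>0,\qquad L'>0 \text{ on } (0,1],\qquad M'<0 \text{ on } [0,1).$$

The voter gets $\theta-L(x)$ from the incumbent and $-L(y)$ from the challenger. Define

$$\tau_v=L(x)-L(y),\qquad \tau_m=M(x)-M(y).$$

The voter prefers the challenger when $\theta<\tau_v$, and the outlet favors the challenger when $\theta<\tau_m$. The outlet gains $\xi>0$ if its favored candidate wins. It pays $k\,\Gamma(|r-\theta|)$, where $k>0$ and $\Gamma$ is continuous, strictly increasing and unbounded, with $\Gamma(0)=0$. Its reach is

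$$R=\Gamma^{-1}(\xi/k).$$

Each party maximizes its expected discounted number of victories, with discount factor $\delta\in[0,1)$.

**Influential News.** I assume that quality is uncertain enough for the outlet to matter at every pair of policies:

$$M(0)-M(1)<\phi,\qquad \mathbb E[\theta\mid\theta<M(0)-M(1)]\le -L(1). \tag{1}$$

**The Benchmark.** Vaccari's specification has uniform $f$, $\Gamma(d)=d^2$, $L(x)=\gamma b^2x^2$ and $M(x)=\gamma b^2(1-x)^2$. Here $\gamma$ weights policy against quality and $b$ is the distance between the two ideal policies before normalization. Condition (1) becomes his assumption $\phi\ge3\gamma b^2$. I use his threshold $\bar k=\xi/(\gamma^2b^4)$.

**Strategies and Equilibrium.** At every election, the outlet and the voter play the equilibrium in Lemma 1 below. An *equilibrium* is any subgame perfect equilibrium of the resulting game between the parties. Their strategies may be mixed and may depend on the whole history.

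## 4 Equilibrium

### 4.1 The Communication Subgame

The outlet persuades by pooling an interval of states whose mean leaves the voter indifferent. This interval cannot be longer than $R$.

Extend $f$ to an even, positive, twice continuously differentiable function on $\mathbb R$. The extension is only a notational device. Let $[D_R^-(\tau),D_R^+(\tau)]$ be the unique interval of length $R$ whose $f$-weighted mean is $\tau$. Define the cutoff

$$A(x,y)=\operatorname{median}\{D_R^-(\tau_v),\ \tau_m,\ D_R^+(\tau_v)\}. \tag{2}$$

**Lemma 1.** *The communication subgame has a perfect Bayesian equilibrium in which the challenger wins if $\theta<A(x,y)$ and loses if $\theta>A(x,y)$. When $y\ne x$, the outlet pools one interval of states with mean $\tau_v$ and reports truthfully elsewhere.*

In the benchmark, $D_R^\pm(\tau)=\tau\pm R/2$, and this is the equilibrium in Vaccari's Lemma 1. He shows that it is the outlet's preferred equilibrium among those passing the Intuitive Criterion, and the unique perfect sequential equilibrium.

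Let $G=2F-1$. The challenger's *margin* $g(x,y)=G(A(x,y))$ is her probability of winning minus her probability of losing.

### 4.2 The Policy-making Stage

Let $V(x)$ be the expected discounted number of victories minus defeats for a party that challenges policy $x$. A challenger who wins with $y$ hands $V(y)$ to her rival. Put $\alpha=\delta/2$ and

$$\Psi(a,a')=\frac{(1-\alpha)a+\alpha a'}{1-\alpha(a+a')},\qquad S(x,y)=g(x,y)-\Psi(V(x),V(y)).$$

**Lemma 2.** *Equilibria exist and all have the same value $V$. It is continuous, nonnegative, and bounded by a constant $\bar V<1$ independent of $R$ and $\delta$. For every $x$,*

$$\max_{y\in[0,1]}S(x,y)=0. \tag{3}$$

*A strategy profile is an equilibrium if and only if, after every history, the challenger almost surely proposes a maximizer in (3).*

I call these proposals *optimal*. They have nonnegative margins, so the government changes infinitely often almost surely.

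Two lengths govern the dynamics:

$$w=\frac{R}{2|M'(0)|},\qquad \bar x=L^{-1}(R).$$

The first is of order $R$. The second is of order $\sqrt R$, and so is much larger under a strict law.

**Theorem 1 (Populist cycles).** *There are constants $\bar R>0$ and $C$, depending only on $L$, $M$ and $f$, with the following property. For every $R\in(0,\bar R)$, every $\delta\in[0,1)$ and every $x\in[0,1]$, each optimal proposal $y$ is of one of two kinds:*

*i) a drift, with $x\le\bar x+CR$ and $w/2\le y-x\le CR$;*

*ii) a revolt, with $x\ge\bar x-CR$ and $y\le CR$.*

*Hence, in every equilibrium and from every initial policy, there are almost surely infinitely many cycles. In each, policy rises from $O(R)$ to $\bar x+O(R)$ over a number of governments of order $R^{-1/2}$, and then returns to $O(R)$ in one election.*

Near the voter's ideal, a small move toward the outlet buys support at a rate bounded away from zero. The move also makes the challenger more vulnerable once in office, but only at a rate proportional to $L'$, which is small there. Patience therefore cannot stop the drift. The outlet shifts the cutoff by at most about $R/2$, so turning it from an ally into an opponent costs about $R$. A revolt pays once the accumulated policy loss exceeds that amount.

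For a fixed discount factor, the cycle can be described more precisely. For $x\le1/2$ and small $R$, let $s(x)$ be the unique $y>x$ at which $\tau_m=D_R^+(\tau_v)$. This is the most biased proposal at which the outlet still gets its favored candidate elected in every state. In the benchmark, $s(x)=x+w$.

**Proposition 1.** *Fix $\delta\in[0,1)$. For all small $R$, uniformly over $x\le2\bar x$:*

*i) every drift goes exactly to $s(x)$, and occurs only if $L(s(x))\le R+O(R^2)$;*

*ii) every revolt goes to $\delta w/2+o(R)$, and occurs only if $L(s(x))\ge R-O(R^2)$.*

Every government after the initial one has $x\le2\bar x$. To the stated order, foresight changes only the populist platform, which is shaded slightly toward the outlet to make it harder to attack.

## 5 Welfare and Regulation

### 5.1 The Voter's Welfare

If the voter observed quality and both parties offered her ideal policy, she would get $\mathbb E[\max\{\theta,0\}]$. Let $\ell_t$ be the amount by which her expected equilibrium utility at date $t$ falls short of this. A *long-run loss* is any limit point of $T^{-1}\sum_{t<T}\ell_t$.

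**Theorem 2.** *Fix $\delta\in[0,1)$.*

*i) As $R\to0$, every long-run loss equals $R/3+o(R)$, uniformly over equilibria and initial policies.*

*ii) There are reaches $R_N^-<R_N^+$, defined for all large integers $N$ and tending to zero, such that every long-run loss under the stricter law $R_N^-$ is strictly greater than every long-run loss under $R_N^+$.*

Mistakes about quality cost the voter only $O(R^2)$, so almost all of her loss comes from policy. Over a cycle, policy is spread evenly on $[0,\bar x]$ and $L$ is nearly quadratic, which gives the factor $1/3$. By comparison, Vaccari's one-election equilibrium places both candidates near $\bar x$, for a loss of $R+o(R)$.

The harm in part (ii) is of order $R^{3/2}$. The benchmark shows that it can be substantial at moderate costs, and that the failure of convergence does not need extreme costs.

**Proposition 2.** *Consider the benchmark, where $w=\frac14\sqrt{\bar k/k}$.*

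*i) Let $\delta\in[0,1)$ and*

$$k>\frac{\bar k}{4(1-\delta/2)^6},$$

*which holds whenever $k\ge16\bar k$. Then every change of government moves policy by at least a fixed positive amount, in every equilibrium. The bound is sharp for $\delta=0$.*

*ii) Let $\delta=0$ and $k>\bar k$, with $4(k/\bar k)^{1/4}$ not an integer. Then governments eventually repeat the sequence $0,w,\dots,Nw$, where $N=\lfloor4(k/\bar k)^{1/4}\rfloor$. The long-run loss jumps upward as $k$ rises through $(n/4)^4\bar k$, for every integer $n\ge5$.*

As $\phi\to\infty$, the loss in part (ii) tends to $\gamma b^2w^2N(2N+1)/6$. In this limit, a marginal tightening at $k\approx2.44\,\bar k$ multiplies the loss by $55/36$.

### 5.2 Endogenous Regulation

Now let the incumbent choose $R\in[R_0,2\phi]$ before each proposal. The bound $R_0\in(0,2\phi)$ is the strictest feasible law. At $R=2\phi$ the law never constrains the outlet, and $A=\tau_m$.

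**Theorem 3 (Creeping capture).** *Fix any $\delta\in[0,1)$ and $R_0\in(0,2\phi)$. There is an integer $n$ such that, from every initial policy, the following hold.*

*i) There are equilibria in which challengers always choose their largest best reply. In all of them, policy never decreases, equals $1$ after at most $n$ changes of government, and stays there. The long-run loss is $L(1)$.*

*ii) In any equilibrium in which challengers choose their largest best reply with probability at least some fixed $\pi>0$ after every history, policy reaches $1$ almost surely. The law $R=2\phi$ is optimal at $x=1$, and policy stays there if incumbents choose it.*

*iii) Every optimal law at $x=1$ has $R\ge L(1)-CR_0$, where $C$ depends only on $L$, $M$ and $f$.*

An incumbent at the voter's ideal can only be attacked with the outlet's help, so the strictest law is optimal for her. As policy drifts, later incumbents come to fear a populist, against whom the outlet is an ally. They relax the law until a populist platform is no longer the only best reply. Another step toward the outlet follows, and the next incumbent faces the same problem. Patient parties might be expected to stop at an intermediate policy, but the proof shows that the largest best reply always moves past it.

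For small $R_0$, an entrenched law keeps the long-run loss below $R_0+O(R_0^{3/2})$ by Theorem 1. If the same law is only the strictest option available to incumbents, the loss in the equilibria of Theorem 3(i) is $L(1)$, however small $R_0$ is.

## 6 Discussion and Extensions

**Equilibrium Selection.** Theorems 1 and 2 make no selection among the parties' equilibria. All the results do rely on Lemma 1. The communication subgame has other equilibria, and Vaccari shows that in one of them the voter is never misled.

**Tie-breaking Rule.** Theorem 3 needs some condition on ties, because the incumbent's choice of law creates them. In the benchmark with $\delta=0$ and small $R_0$, an incumbent threatened by a revolt relaxes the law exactly until the revolt and the drift have equal margins. If challengers then always choose the revolt, the cycle continues.

**Long-lived Voters.** Short-lived voters and outlets make the game between the parties constant-sum, with winning probabilities that depend only on current policies and the current law. A patient voter could take the coming drift into account. I make no claim about that case.

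**Intermediate Costs.** Theorem 1 describes strict laws. For laxer fixed laws and patient parties, Proposition 2(i) rules out convergence on an explicit range in the benchmark, but I do not characterize the path.

## 7 Conclusion

When incumbents must defend the policies on which they were elected, a strict law against misreporting limits the outlet's influence without stabilizing policy. Concessions to the outlet accumulate until a populist removes them, and a small tightening can harm the voter by adding a government to this cycle. When incumbents control the law and ties favor the outlet, the concessions are never removed. In this model, the long-run value of a law depends on who can change it as well as on how strict it is.

## A Appendix

### A.1 The Communication Subgame

Let $m(a,a')$ be the $f$-weighted mean of $[a,a']$. It is continuous and strictly increasing in each endpoint. Hence $D_R^\pm(\tau)$ are well defined, jointly continuous and strictly increasing in $\tau$, with $D_R^-(\tau)<\tau<D_R^+(\tau)$. Also, $D_R^+$ strictly increases and $D_R^-$ strictly decreases in $R$.

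Write $D_R^\pm=D\pm R/2$. Since $f$ is even, $D$ is odd. The interval of length $R$ with midpoint $d$ has mean $d+R\,\nu(d,R)$, where

$$\nu(d,R)=\frac{\int_{-1/2}^{1/2}u\,f(d+Ru)\,du}{\int_{-1/2}^{1/2}f(d+Ru)\,du}.$$

This function is twice continuously differentiable and $\nu(d,0)=0$. By the implicit function theorem, uniformly for $|\tau|\le L(1)$ as $R\to0$,

$$D'(\tau)=1+O(R^2),\qquad D(\tau)=\tau\,(1+O(R^2)),\qquad \partial_RD(\tau)=O(R). \tag{4}$$

**Proof of Lemma 1.** If $y=x$, interests coincide and truthful reporting is an equilibrium. Suppose $y>x$; the other case is symmetric. Then $\tau_v<0<\tau_m$ and $A=\min\{\tau_m,D_R^+(\tau_v)\}$.

There is a unique $r^*\in[D_R^-(\tau_v),\tau_v)$ with $m(r^*,A)=\tau_v$. By (1), $A<\phi$. Moreover $r^*\ge-\phi$, since otherwise

$$\tau_v<m(-\phi,M(0)-M(1))\le-L(1)\le\tau_v.$$

Let the outlet report $r^*$ on $(r^*,A)$ and the truth elsewhere, with any best reply at the single state $A$. Let the voter elect the challenger if and only if $r\le r^*$. Attribute reports in $(r^*,A]$ to the state $A$, and reports outside $[-\phi,\phi]$ to the nearest endpoint. The voter's rule is then optimal.

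Pooled types favor the challenger and lie within $R$ of $r^*$. Types below $r^*$ obtain their favored outcome for free. Types above $A$ either favor the incumbent, if $A=\tau_m$, or are more than $R$ away from $r^*$, if $A=D_R^+(\tau_v)$. So the outlet has no profitable deviation. ∎

The pool is shorter than $2\phi$, so $A=\tau_m$ when $R=2\phi$. In general $A$ lies between $\tau_v$ and $\tau_m$. Condition (1) implies $L(1)<\phi$, and therefore $|g|\le\bar g<1$ for a constant $\bar g$ independent of $R$.

### A.2 The Policy-making Stage

I write $V_x$ for $V(x)$.

**Proof of Lemma 2.** Let $p=(1+g)/2$. The right side of

$$V_x=\max_y\big\{g(x,y)+\delta[(1-p(x,y))V_x-p(x,y)V_y]\big\} \tag{5}$$

defines a contraction of modulus $\delta$ on the continuous functions on $[0,1]$. Let $V$ be its fixed point.

The game is constant-sum. As in Shapley (1953), iterating (5) shows that a party that always picks a maximizer guarantees $V_x$ as challenger and $-V_x$ as incumbent. These are therefore the continuation payoffs after every history in every equilibrium, and equilibria are exactly the profiles that use maximizers. The largest maximizer is a measurable selection, which gives existence.

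Rearranging (5) gives

$$g(x,y)[1-\alpha(V_x+V_y)]\le(1-\alpha)V_x+\alpha V_y,$$

with equality exactly at maximizers. Taking $y=x$ yields $V\ge0$. At a maximizer we then have $V_x(1-\alpha+\alpha g)\le g$. So $g\ge0$ and $V_x\le2\bar g/(1+\bar g)=:\bar V<1$. The bracket above is positive, and dividing by it gives (3). ∎

On $[0,\bar V]^2$, the partial derivatives of $\Psi$ are

$$\Psi_1=\frac{1-\alpha+\alpha\Psi}{1-\alpha(a+a')}\ge1-\alpha\ge\tfrac12,\qquad \Psi_2=\frac{\alpha(1+\Psi)}{1-\alpha(a+a')}\ge0.$$

Both are bounded uniformly in $\delta$. In particular, $V_x\le2g(x,y)$ whenever $y$ is optimal.

**Conventions.** Rescaling $\theta$, $L$, $M$ and $R$ by a common factor does not affect the claims. In the proofs of Theorems 1 and 2 and Proposition 1, I therefore set $f(0)=1/2$. Then $G(a)=a+O(|a|^3)$ and $G'(a)=1+O(a^2)$, and $G'$ lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line, and $R$ is small. The assumptions on $L$ give $cx\le L'(x)\le Cx$.

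The proposal $s=s(x)$ solves

$$M(x)-M(s)-D(L(x)-L(s))=R/2,$$

whose left side is strictly increasing in $s$. Thus $A=\tau_m$ for $y\in[x,s(x)]$, and $A=D_R^+(\tau_v)$ for $y\ge s(x)$. By (4) and implicit differentiation, uniformly for $x=O(\sqrt R)$,

$$s(x)-x=w(1+O(\sqrt R)),\qquad s'(x)=1+O(R),\qquad \partial_Rs(x)=\frac wR(1+O(\sqrt R)). \tag{6}$$

Let $\mu(x)=g(x,s(x))=G\big(D(L(x)-L(s(x)))+R/2\big)$. In the same range,

$$\mu'(x)=(1+O(R^2))\,[L'(x)-L'(s(x))s'(x)]=-L''(0)w+o(R). \tag{7}$$

**Proof of Theorem 1.** All constants in this proof are independent of $\delta$.

*Step 1: $V$ cannot rise much faster than $L$.* Let $x<x'$ with $V_{x'}>V_x$, and let $y$ be optimal at $x'$. Since $S(x',y)=0\ge S(x,y)$,

$$(1-\alpha)(V_{x'}-V_x)\le g(x',y)-g(x,y).$$

Moving from $x$ to $x'$ lowers $\tau_m$ and raises $\tau_v$ by $L(x')-L(x)$. By (2), it raises $A$ by no more than it raises $D(\tau_v)$. Hence, for all $x<x'$,

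$$(1-\alpha)(V_{x'}-V_x)\le\lambda\,(L(x')-L(x)), \tag{8}$$

where $\lambda\le C$ is the product of the suprema of $G'$ and $D'$ over the arguments involved.

*Step 2: all optimal proposals are $O(\sqrt R)$.* Suppose $y\ge x$ is optimal. Then $A(x,y)\le R/2$, so $V_x=O(R)$. In particular, $V_0=O(R)$. Comparing with the proposal $0$ gives

$$G(D(L(x))-R/2)\le g(x,0)\le\Psi(V_x,V_0), \tag{9}$$

so $L(x)=O(R)$. Since $0\le A(x,y)\le D(L(x)-L(y))+R/2$, also $L(y)=O(R)$.

Suppose instead that $y<x$ is optimal. Then $A(x,y)\ge0>\tau_m$, so $A(x,y)=D_R^-(L(x)-L(y))$. Since $A(x,0)\ge D_R^-(L(x))$,

$$cy^2\le g(x,0)-g(x,y)\le\Psi(V_x,V_0)-\Psi(V_x,V_y)\le C(V_0-V_y)^+. \tag{10}$$

Again $y=O(\sqrt R)$. Fix $K$ so that $X=[0,K\sqrt R]$ contains $3\bar x$ and all optimal proposals.

*Step 3: no $y\in[x,s(x))$ is optimal.* By Step 2, only $x\in X$ matters. Replacing such a $y$ by $s=s(x)$ raises $g$ by at least $c(s-y)$. By (8), it raises $\Psi$ by at most $C\sqrt R\,(s-y)$. Thus $S(x,y)<S(x,s)\le0$. Every optimal $y\ge x$ therefore satisfies $y\ge s(x)\ge x+w/2$.

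*Step 4: a lower bound on $V$.* Put $g_0=G(R/2)$ and $v=g_0/(1+\delta g_0)$, so that $\Psi(v,v)=g_0$. Put $e(x)=R(x+R)$. For $x\in X$ we have $L(s(x))-L(x)\le Ce(x)$. By (8) and (3),

$$\Psi(V_x,V_x)\ge\Psi(V_x,V_{s(x)})-Ce(x)\ge\mu(x)-Ce(x)\ge g_0-Ce(x).$$

It follows that, for $x,y\in X$,

$$V_x\ge v-Ce(x),\qquad \Psi(V_x,V_y)\ge g_0-Ce(\max\{x,y\}). \tag{11}$$

*Step 5: the size of the moves.* Let $y\ge s(x)$ be optimal. Then

$$\Psi(V_x,V_y)=g(x,y)\le g_0-c(y^2-x^2).$$

With (11), this gives $y(y-x)\le CR(y+R)$. Since $y\ge w/2$, we obtain $y-x\le CR$. Also, $\Psi(V_x,V_y)\le\Psi(v,v)$ and $V_y\ge v-Ce(y)$ imply

$$V_x\le v+Ce(x)\quad\text{whenever some } y\ge x \text{ is optimal at } x. \tag{12}$$

In particular, $V_0\le v+CR^2$. If $y<x$ is optimal, (10) and (11) now give $y^2\le CR(y+R)$, so $y\le CR$.

*Step 6: where each move occurs.* On $X$, $e(x)=O(R^{3/2})$. If some $y\ge x$ is optimal, (9) and (12) give

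$$G(D(L(x))-R/2)\le G(R/2)+CR^{3/2},$$

so $L(x)\le R+CR^{3/2}$. If $x\in X$ and some $y<x$ is optimal, (11) gives

$$G(D(L(x))-R/2)\ge g(x,y)\ge G(R/2)-CR^{3/2},$$

so $L(x)\ge R-CR^{3/2}$. If $x\notin X$, then $x>\bar x$. Since $|L(x)-R|\ge c\sqrt R\,|x-\bar x|$, claims (i) and (ii) follow.

Finally, each optimal proposal wins with probability at least $1/2$. Drifts have size between $w/2$ and $CR$ and cannot start beyond $\bar x+CR$. Revolts cannot start below $\bar x-CR$. This gives the stated cycles. ∎

**Proof of Proposition 1.** Constants may now depend on $\delta$. Put $\beta=\alpha/(1-\alpha)<1$. For policies of order $\sqrt R$, both $A$ and $V$ are $O(R)$, the latter by (8). There we have $\Psi_1=1-\alpha+O(R)$ and $\Psi_2=\alpha+O(R)$, and (8) holds with $\lambda=1+O(R)$.

*Step 1: $V$ is Lipschitz on $X$.* Let $x<x'$ in $X$ with $V_{x'}<V_x$, and let $y$ be optimal at $x$. If $y<x$ or $y\ge s(x')$, then $g(x',y)>g(x,y)$. This would give $S(x',y)>0$, which is impossible.

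Hence $s(x)\le y<s(x')$ and $g(x,y)\le\mu(x)$. By (3) and (7),

$$\Psi(V_{x'},V_{s(x')})-\Psi(V_x,V_y)\ge\mu(x')-\mu(x)\ge-CR(x'-x).$$

By (8),

$$(1-\alpha)(V_{s(x')}-V_y)\le(1+O(R))\,[L(s(x'))-L(s(x))].$$

These two inequalities bound the fall of $V$, and (8) bounds its rise. So $V$ is Lipschitz on $X$, and almost everywhere

$$-\beta L'(x)-CR\le(1-\alpha)V'(x)\le L'(x)+CR. \tag{13}$$

In particular, $V'=O(\sqrt R)$. For $x,y\in X$, on any interval of proposals where $A=D_R^+(\tau_v)$ or $A=D_R^-(\tau_v)$, we have almost everywhere

$$\partial_yS(x,y)=-L'(y)-\alpha V'(y)+O(R^{3/2}). \tag{14}$$

By (13), this is at most $-(1-\beta^2)L'(y)+CR$. It is negative for $y\ge C_1R$, with a suitable constant $C_1$. Thus every drift from $x\ge C_1R$ goes to $s(x)$.

*Step 2: the targets.* Put $\Delta(x)=V'(x)+L''(0)w$. On an interval where $s(x)$ is optimal, $\Psi(V_x,V_{s(x)})=\mu(x)$. Differentiating and using (6) and (7) gives, almost everywhere,

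$$\Delta(x)=-\beta\,\Delta(s(x))+o(R). \tag{15}$$

Since $s$ is a diffeomorphism, we may iterate this identity. From $x\in[C_1R,\bar x/2]$ we can do so at least $c/\sqrt R$ times before revolts become possible. Hence

$$|\Delta(x)|\le\beta^{c/\sqrt R}\,O(\sqrt R)+\frac{o(R)}{1-\beta}=o(R).$$

To extend this bound down to $0$, suppose it holds on $[z,\bar x/2]$ with $z\le C_1R$. Let $\max\{0,z-w/2\}\le x<z$, so that $s(x)\ge z$. On $[s(x),x+CR]$, (14) becomes

$$\partial_yS(x,y)=-L''(0)(y-\alpha w)+o(R). \tag{16}$$

This is negative, because $y\ge w(1+o(1))$ and $\alpha<1/2$. So $s(x)$ is the unique optimal proposal, and (15) extends the bound to these $x$. After a bounded number of repetitions, every drift goes to $s(x)$ and $\Delta=o(R)$ on $[0,\bar x/2]$.

If $x\in X$ and $x\ge\bar x-CR$, then $A=D_R^-(\tau_v)$ for all $y\le CR$, and (16) holds there too. Every revolt from such an $x$ therefore goes to $\alpha w+o(R)$.

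*Step 3: the threshold.* On $X$, $\Psi(V_x,V_y)=(1-\alpha)V_x+\alpha V_y+O(R^2)$. By (11) and (12), $V_y=R/2+O(R^2)$ for $y\le CR$. Define

$$E(x)=(1-\alpha)(V_x-R/2)-(L(x)-R),\qquad u(x)=(1+\beta)\big(R-L(s(x))\big).$$

For $x\in X$, the inequality $S(x,0)\le0$ gives $E(x)\ge-O(R^2)$. If a revolt is optimal, then $E(x)=O(R^2)$. The inequality $S(x,s(x))\le0$ reads

$$u(x)\le E(x)+\beta E(s(x))+O(R^2), \tag{17}$$

with equality up to $O(R^2)$ if a drift is optimal.

A drift therefore requires $u(x)\ge-O(R^2)$, which proves (i). Whichever move is optimal, we also get $E(x)\le u(x)^++O(R^2)$.

Suppose a revolt is optimal at $x\le2\bar x$. Since $u$ is decreasing, (17) gives

$$u(x)\le\beta\,u(s(x))^++O(R^2)\le\beta\,u(x)^++O(R^2).$$

As $\beta<1$, we conclude that $u(x)\le O(R^2)$, which proves (ii). ∎

### A.3 Voter's Welfare

**Proof of Theorem 2.** A cycle starts with a government elected on a revolt and ends with the next government defeated by one.

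*Step 1: from elections to governments.* We have

$$\ell_t=\mathbb E\Big[L(x_{t+1})+\int_0^{A(x_t,y_t)}\theta f(\theta)\,d\theta\Big]. \tag{18}$$

The initial government lasts at most two elections in expectation and does not affect long-run averages. Afterward, $L(x_t)$ and $A$ are $O(R)$. So the integral is $O(R^2)$ and the challenger wins with probability $1/2+O(R)$.

Suppose that in every cycle after the first, the average of $L$ across governments is at most some $\Lambda=O(R)$. Let $I_t$ indicate that the challenger wins at date $t$. The sum $\sum_{t<T}(L(x_t)-\Lambda)I_t$ counts each defeated government once. Cycles contain boundedly many governments for given $R$, so this sum is bounded above uniformly in $T$. Its expectation is

$$\frac12\sum_{t<T}\mathbb E[L(x_t)-\Lambda]+O(R^2)\,T+O(1).$$

Every long-run loss is therefore at most $\Lambda+O(R^2)$. The same argument applies to lower bounds.

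*Step 2: part (i).* Define $z_0=\alpha w$ and $z_{j+1}=s(z_j)$. By (6), as long as the iterates stay in $X$,

$$z_j=(j+\alpha)w(1+o(1)),\qquad \partial_Rz_j=\frac{z_j}{R}(1+o(1)), \tag{19}$$

uniformly in $j$. Here I use that a product of $O(R^{-1/2})$ factors $s'=1+O(R)$ is $1+o(1)$.

For the same reason, Proposition 1 implies that every cycle after the first has policies $z_j+o(R)$ for $j=0,\dots,J$, where

$$z_J\le\bar x+o(R),\qquad z_{J+1}\ge\bar x-o(R). \tag{20}$$

Thus $J=(\bar x/w)(1+o(1))$. Since $L(x)=R(x/\bar x)^2(1+o(1))$ on $X$, the average of $L$ over the cycle is $R/3+o(R)$. Step 1 gives (i).

*Step 3: part (ii).* For large $N$, let $R^\circ$ solve $Nw=\sqrt{2R/L''(0)}$, so that $R^\circ$ is proportional to $N^{-2}$. On $[R^\circ/2,2R^\circ]$, the ratio $z_N/\bar x$ is continuous in $R$ and equals $\sqrt{R/R^\circ}(1+o(1))$. Hence there is an $R_N$ in this interval at which $z_N=\bar x$.

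Put $R_N^\pm=R_N(1\pm\frac1{4N})$. Below, quantities without an argument are evaluated at $R=R_N$. By (19) and $L(\bar x)=R$,

$$z_j(R_N^\pm)=z_j\Big(1\pm\frac1{4N}\Big)+o(R),\qquad \bar x(R_N^\pm)=\bar x\Big(1\pm\frac1{8N}\Big)+o(R).$$

So $z_N(R_N^\pm)-\bar x(R_N^\pm)=\pm w/8+o(R)$. By (20), $J=N-1$ under $R_N^+$ and $J=N$ under $R_N^-$, in every equilibrium.

The $j$th government's policy loss under $R_N^\pm$ is $L(z_j)(1\pm\frac1{2N})+o(R/N)$. Let $\Lambda=N^{-1}\sum_{j<N}L(z_j)=R/3+o(R)$, and recall that $L(z_N)=R$. The cycle average under $R_N^+$ is

$$\Lambda+\frac{R}{6N}+o(R/N).$$

Under $R_N^-$ it is

$$\frac{N\Lambda+R}{N+1}-\frac{R}{6N}+o(R/N)=\Lambda+\frac{R}{2N}+o(R/N).$$

The second exceeds the first by $R/(3N)+o(R/N)$. Since $R^2=o(R/N)$, Step 1 gives (ii). ∎

**Proof of Proposition 2.** Put $\varepsilon=\gamma b^2/\phi$. In the benchmark,

$$g(x,y)=\varepsilon\big[x^2-y^2+2\operatorname{median}\{-w,\,y-x,\,w\}\big].$$

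For every $R$, the argument for (8) gives $(1-\alpha)(V_y-V_x)\le\varepsilon(y^2-x^2)$ when $y>x$.

*Part (i).* Suppose $V_x=0$. If $x<1$, divide the inequality $g(x,y)\le\Psi(0,V_y)$ by $y-x$ and let $y\downarrow x$. This gives $1-x\le\alpha x/(1-\alpha)$. So $x\ge1-\alpha$, which also holds if $x=1$.

Next, $g(0,\cdot)\le2\varepsilon w$ and $S(x,0)\le0$ imply

$$\frac{(1-\alpha)V_0}{1-\alpha V_0}=\Psi(V_0,0)\le2\varepsilon w,\qquad \varepsilon(x^2-2w)\le\frac{\alpha V_0}{1-\alpha V_0}.$$

Hence $x^2\le2w/(1-\alpha)$, and so $(1-\alpha)^3\le2w$. This is equivalent to $k\le\bar k/(4(1-\alpha)^6)$.

Above that level, $V$ has a positive minimum. Optimal margins are then bounded away from zero, and so is $|y-x|$. For sharpness, $k\le\bar k/4$ gives $g(1,\cdot)\le0$, so remaining at $1$ forever is an equilibrium path.

*Part (ii).* Here $w<1/4$ and the challenger maximizes $g$, as in Vaccari's Proposition A.2. The only candidates for a maximizer are $0$ and $\min\{x+w,1\}$. Comparing margins, she proposes $x+w$ if $x+w<2\sqrt w$, and $0$ if $x+w>2\sqrt w$. This gives the cycle, with $N=\lfloor2/\sqrt w\rfloor$.

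By (18), the long-run loss is the weighted average of

$$\gamma b^2(jw)^2+\frac{A_j^2}{4\phi},\qquad j=0,\dots,N.$$

Here $A_j$ is the equilibrium cutoff against $jw$, and the weights are the expected tenures $1/F(A_j)$. For each $j$, the term and its weight are continuous in $k$.

As $k$ rises through $(n/4)^4\bar k$, the government $nw=2\sqrt w$ is added to the cycle. Its cutoff is $2w\gamma b^2$, while all the others lie in $[0,(2w-w^2)\gamma b^2]$. Its term is strictly the largest, so the average jumps upward. ∎

### A.4 Endogenous Regulation

**Proof of Theorem 3.** Write $A_R$, $g_R$ and $S_R$ to show the dependence on the law. The proof of Lemma 2 applies with $\min_R\max_y$ in (5). It gives a continuous value $V\in[0,\bar V]$ with

$$\min_{R\in[R_0,2\phi]}\ \max_yS_R(x,y)=0. \tag{21}$$

Optimal laws are the minimizers, and the best replies to an optimal law are the zeros of $S_R(x,\cdot)$. Choosing the largest optimal law and, after every law, the largest best reply gives an equilibrium.

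Call $y$ a *successor* of $x$ if it is the largest best reply to some optimal law at $x$. Let $Z=\{x:V_x=0\}$. Since $g_{2\phi}(1,y)<0$ for $y<1$, we have $1\in Z$. The law $2\phi$ is optimal at $1$, with unique best reply $1$.

*Step 1: every successor of $x$ is at least $x$.* If $V_x=0$, then $y=x$ is a best reply. Suppose $V_x>0$, and suppose all best replies to an optimal $R$ lie below $x$. Then $S_R(x,\cdot)<0$ on the compact set

$$Y=\{y:\ y\ge x\ \text{ or }\ A_R(x,y)=\tau_m\},$$

because $\tau_m<0$ for $y<x$. In particular $Y\ne[0,1]$, so $R<2\phi$.

Take $R'$ slightly above $R$. By continuity, $S_{R'}(x,\cdot)<0$ on $Y$. Off $Y$ we have $A_R=D_R^-(\tau_v)>\tau_m$, so $A_{R'}<A_R$ and again $S_{R'}<0$. This contradicts (21).

*Step 2: successors near $Z$.* Since $R_0>0$, there is an $h>0$ such that $A_R(x,y)=\tau_m$ for every feasible law whenever $|y-x|\le2h$. Let $z\in Z$.

(a) *If $x\in[z-h,z)$, every successor is at least $z$.* A proposal $y\in[x,z)$ has a strictly smaller margin than $z$, and $V_y\ge0=V_z$. So it is not a best reply, and Step 1 gives the claim.

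(b) *If $x\in(z,z+h]$, every successor exceeds $z+2h$.* For $y\in[x,z+2h]$ and every feasible law $R$,

$$g_R(x,y)<G(M(z)-M(y))\le\Psi(0,V_y)\le\Psi(V_x,V_y). \tag{22}$$

The middle inequality is (21) at $z$. So no such $y$ is a best reply to an optimal law. Taking $y=x$ in (22) also shows that $V_x>0$.

(c) *If $z<1$, every successor of $z$ is at least $z+h$.* Suppose not. Then some optimal $R$ at $z$ has $S_R(z,\cdot)<0$ on $[z+h,1]$. If $R<2\phi$, choose a feasible $R'>R$ that keeps this property. Otherwise put $R'=R$. I claim that $S_{R'}(x,\cdot)<0$ everywhere for $x$ slightly above $z$, which contradicts (21).

On $[z+h,1]$ the claim follows by continuity, and on $[x,z+h]$ it follows from (22). Let $y<x$. If $A_{R'}(x,y)\le0$, the claim follows from $V_x>0$. Otherwise $A_{R'}(x,y)\ne\tau_m$, so $R'<2\phi$ and therefore $R'>R$. For $x$ close enough to $z$, uniformly in $y$,

$$A_{R'}(x,y)=D_{R'}^-(L(x)-L(y))<D_R^-(L(z)-L(y))\le A_R(z,y).$$

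Hence $g_{R'}(x,y)<g_R(z,y)\le\Psi(0,V_y)\le\Psi(V_x,V_y)$, as claimed.

*Step 3: uniform progress.* On the set of policies at distance at least $h$ from $Z$, $V$ is bounded away from zero. A successor $y$ of such an $x$ satisfies

$$V_x/2\le g_R(x,y)\le G(M(x)-M(y)).$$

So $y-x\ge h'$ for some fixed $h'\in(0,h]$. Together with Steps 1 and 2, this shows that any two consecutive moves to successors either reach $1$ or raise policy by at least $h'$. The only successor of $1$ is $1$. Part (i) follows with $n=2\lceil1/h'\rceil$, and (18) gives the loss $L(1)$.

Under the hypothesis of (ii), consider any $n$ consecutive elections. Given the past, with probability at least $(\pi/2)^n$ every challenger proposes a successor and wins. So policy reaches $1$ almost surely. It stays there under the law $2\phi$, to which $1$ is the unique best reply.

*Step 4: part (iii).* By (21), $V_0\le2\max_yg_{R_0}(0,y)\le CR_0$. If $R$ is optimal at $1$, then $g_R(1,0)\le\Psi(0,V_0)\le CR_0$. Therefore

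$$L(1)-R<D_R^-(L(1))\le A_R(1,0)\le CR_0.\qquad∎$$
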